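# A SHORT PROOF OF THE BERNSTEIN–VON MISES THEOREM FOR Geo/*G*/1 DISCRETE-TIME QUEUES

Claude

*Autonomous unpublished manuscript*

In this paper, an elementary proof is given of Conti's Bernstein–von Mises theorem for the probability generating function (p.g.f.) of the waiting time in a stable Geo/$G$/1 queue, under independent beta and Dirichlet process priors. The p.g.f. is written as a ratio of two series in independent gamma variables, and each gamma variable is coupled with a normal one. All cases of the original theorem are covered, and two misprints in its covariance kernel are corrected. On the unit interval, the proof requires four moments of the true service time distribution and of the prior parameter, instead of six. As a by-product, Doob's inequality reduces this requirement to two moments.

*AMS subject classifications.* Primary 62G20; secondary 62F15, 60K25.

*Key words and phrases.* Queues, Bernstein–von Mises theorem, Dirichlet process, quantile coupling.

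**1. Introduction and preliminaries.** A communication link that sends one cell per time slot, and receives cells in batches of random size, is naturally described by a discrete-time queue. Its performance depends on the time that a batch spends in the buffer. The distribution of this time has to be inferred from measurements of the incoming traffic.

Write $T_i$ for the $i$th interarrival time and $S_i$ for the $i$th service time. Given a number $0<\lambda<1$ and a distribution $b$ on the positive integers, the Geo/$G$/1 model postulates that:

1. Each $T_i$ takes the value $k\ge1$ with probability $\lambda(1-\lambda)^{k-1}$.
2. Each $S_i$ has distribution $b$, with finite mean $\mu$ and p.g.f. $B(z)=\sum b(k)z^k$.
3. All these variables are independent.

Sums without limits always run over $k\ge1$. When $\rho=\lambda\mu<1$, the equilibrium waiting time has p.g.f.

$$W(z)=\frac{(1-\rho)(1-z)}{1-\lambda-z+\lambda B(z)},\qquad W(1)=1. \tag{1.1}$$

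When $\rho\ge1$ we set $W=0$. The greatest positive zero of the denominator in (1.1) is denoted by $z^*$.

The waiting time distribution was studied as a functional of the input distributions by Grübel and Pitts (1992), and estimated as such by Pitts (1994). Conti (1999, Theorem 3) showed that the posterior law of $W(\cdot)$, centered and rescaled, has a Gaussian limit for almost every data sequence. Von Rohrscheidt and Wichelhaus (2017) developed an analogue for the $M/G/1$ queue.

The only proof of Conti's theorem known to us is the original one. It first establishes posterior consistency of $B$, $z^*$ and $W$. It then obtains a limit theorem for $B$ from a theorem of Freedman (1963), a truncation argument and a tightness criterion. Finally, it transfers the limit to $W$ through a three-term decomposition and Taylor expansions.

Another route would start from the limit theory of the Dirichlet posterior over Donsker classes and apply the functional delta method. For that theory, see Lo (1983), Præstgaard and Wellner (1993), James (2008) and, for countable sample spaces, Varron (2016). Such an argument leaves the main work to a conditional functional central limit theorem and to the verification of a Donsker property.

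The proof given here uses no previous consistency or posterior normality theorem, no tightness criterion and no empirical process theory. It rests on three observations.

1. The function $W$ is a ratio $F(1)/F(z)$, in which both the singularity at $z=1$ and the normalizing constant of the Dirichlet process cancel. The coefficients that remain are independent gamma variables.
2. These variables can be constructed so that, once centered and rescaled, they converge pointwise to normal variables. Scheffé's lemma and the Cauchy–Schwarz inequality then give convergence uniformly in $z$.
3. The centering function is a ratio of the same kind, so that one exact identity completes the proof.

The individual devices are classical. The ratio is a discrete Pollaczek–Khinchine formula. The gamma representation is due to Ferguson (1973), and is used for posterior asymptotics by James (2008), Boucheron and Gassiat (2009) and Ray and van der Vaart (2021). The last paper also employs a much deeper quantile coupling; ours is the one-dimensional construction of Skorokhod (1956). What is offered here is their combination.

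Besides the strong law of large numbers (SLLN) and the continuity theorem for characteristic functions, we need two textbook facts [van der Vaart (1998), Lemma 21.2 and Proposition 2.29].

(F1) If laws on the real line converge weakly, their quantile functions converge at every continuity point of the limiting quantile function.

(F2) (Riesz–Scheffé lemma.) On any measure space, if $p\ge1$, $f_n\to f$ a.e. and $\int|f_n|^p\to\int|f|^p<\infty$, then $\int|f_n-f|^p\to0$.

The posterior is constructed in Section 2, and the ratio is introduced in Section 3. The main theorem is stated in Section 4, and two by-products in Section 5. Proofs are in the Appendix.

**2. Priors and posteriors.** We keep the priors of Conti (1999). Thus $\lambda$ has a $Be(\alpha_1,\alpha_2)$ law and, independently, $b$ is a Dirichlet process whose parameter satisfies $\beta(k)>0$ for all $k\ge1$ and $\sum k\beta(k)<\infty$. The data are generated by true values $\lambda_0\in(0,1)$ and $b_0$. The corresponding quantities are written $\mu_0,\rho_0,B_0,W_0$, and $z_0$ is the true value of $z^*$.

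Let $\hat b(k)$ be the relative frequency of $k$ among $S_1,\dots,S_n$. We give the two parameters of the beta posterior the indices $0$ and $-1$, and put

$$m_n(k)=\hat b(k)+\frac{\beta(k)}n\quad(k\ge1),\qquad m_n(0)=1+\frac{\alpha_1}n,\qquad m_n(-1)=\frac1n\sum_{i=1}^nT_i-1+\frac{\alpha_2}n .$$

By conjugacy, $\lambda$ and $b$ remain independent given the data. The first is $Be(nm_n(0),nm_n(-1))$, and the second is a Dirichlet process with parameter $(nm_n(k);\,k\ge1)$. Hence the posterior mean of $b$ is proportional to $(m_n(k);\,k\ge1)$, and that of $\lambda$ is

$$\bar\lambda_n=\frac{m_n(0)}{m_n(0)+m_n(-1)}.$$

We denote by $\overline W_n$ the expression (1.1) evaluated at these posterior means.

For a fixed data sequence, all the posteriors can be realized on one probability space. Let $Z_k$, $k\ge-1$, be independent standard normal variables, with distribution function $\Phi$. Let $\Gamma_a$ be the gamma distribution function with shape $a$ and scale 1, and define

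$$g_n(k)=\frac1n\,\Gamma^{-1}_{nm_n(k)}\bigl(\Phi(Z_k)\bigr),\qquad k\ge-1. \tag{2.1}$$

For each $n$, the $ng_n(k)$ are independent gamma variables with mean and variance $nm_n(k)$. By the gamma representation of the beta and Dirichlet distributions, the pair

$$\lambda_n=\frac{g_n(0)}{g_n(0)+g_n(-1)},\qquad b_n(k)=\frac{g_n(k)}{\sum_{j\ge1}g_n(j)}\quad(k\ge1) \tag{2.2}$$

has exactly the posterior law of $(\lambda,b)$. From now on, the symbol $E$ and convergence in probability refer to the $Z_k$'s, with the data held fixed.

**3. Exact results for the waiting time p.g.f.** Fix $\delta\ge1$, and let $\|\cdot\|$ be the sup-norm of $C[0,\delta]$. For a sequence $x$, define

$$q_k(z)=1+z+\cdots+z^{k-1},\qquad Q_x(z)=\sum x(k)q_k(z),$$

$$F_{\lambda,x}(z)=\sum x(k)\{1-\lambda q_k(z)\}=Q_x(0)-\lambda Q_x(z).$$

LEMMA 1. *Let $F=F_{\lambda,x}$, where $x$ is any positive multiple of $b$.*

(i) *If $F(\delta)>0$, then $\rho<1$, $F$ is continuous and nonincreasing on $[0,\delta]$, and $W=F(1)/F$ on this interval.*

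(ii) *With posterior probability one, $z^*>\delta$ if and only if $F(\delta)>0$.*

REMARK 1. Part (ii) serves only to identify an indicator that appears in Conti's statement. For $\delta=1$ it shows that $z^*>1$ a.s. on $\{\rho<1\}$. This holds even when $\sum\beta(k)z^k$ has radius of convergence 1, contrary to an assertion in Theorem 1 of Conti (1999).

A single estimate controls all our series. Put $w(k)=k^4\delta^{2k}$. Since $\|q_k\|\le k\delta^k$ and $\sum k^{-2}<2$, the Cauchy–Schwarz inequality gives

$$\|Q_x\|^2\le\Bigl(\sum|x(k)|\,k\delta^k\Bigr)^2\le2\sum w(k)x(k)^2. \tag{3.1}$$

In particular, the series $Q_x$ converges uniformly whenever the last sum is finite.

**4. The Bernstein–von Mises theorem.** Our hypotheses on $\delta\ge1$ are

$$\lambda_0Q_{b_0}(\delta)<1, \tag{4.1}$$

$$\sum k^4\delta^{2k}\{\beta(k)+b_0(k)\}<\infty. \tag{4.2}$$

For $\delta=1$, they say that $\rho_0<1$ and that fourth moments are finite.

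Put $m(k)=b_0(k)$ for $k\ge1$, $m(0)=1$ and $m(-1)=\lambda_0^{-1}-1$. Define

$$\xi_n(k)=\sqrt n\,\{g_n(k)-m_n(k)\},\qquad \xi(k)=\sqrt{m(k)}\,Z_k,$$

$$\eta_n=\sqrt n\,(\lambda_n-\bar\lambda_n),\qquad \eta=\lambda_0\{(1-\lambda_0)\xi(0)-\lambda_0\xi(-1)\}.$$

The variable $\eta$ is centered normal with variance $\sigma^2_{\lambda_0}=\lambda_0^2(1-\lambda_0)$, and is independent of $(\xi(k);\,k\ge1)$.

LEMMA 2. *Assume* (4.2). *For almost every data sequence, $\bar\lambda_n\to\lambda_0$, $\eta_n\to\eta$ pointwise, and*

$$\|Q_{m_n}-Q_{b_0}\|\to0,\qquad E\|Q_{\xi_n}-Q_\xi\|^2\to0.$$

To describe the limit of the posterior, let $S$ have distribution $b_0$, and set

$$h_k=W_0^2q_k-kW_0,\qquad C_0=\sum b_0(k)h_k=W_0^2Q_{b_0}-\mu_0W_0.$$

THEOREM 1. *Take the priors of Section* 2, *and let $\delta\ge1$ satisfy* (4.1) *and* (4.2). *For almost every data sequence, the process*

$$X_n(z)=\sqrt n\,\bigl(W(z)I_{(z^*>\delta)}-\overline W_n(z)\bigr)$$

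*has paths in $C[0,\delta]$ for all large $n$, and its posterior law converges weakly in that space to the law of a centered Gaussian process with covariance kernel*

$$L_0(u,v)=\frac{\sigma_{\lambda_0}^2C_0(u)C_0(v)+\lambda_0^2\operatorname{Cov}\bigl(h_S(u),h_S(v)\bigr)}{(1-\rho_0)^2}. \tag{4.3}$$

*When $\delta=1$, the indicator may be omitted.*

REMARK 2. Theorem 1 contains Theorem 3 and Corollary 2 of Conti (1999). Let $R$ be the smaller of the radii of convergence of $B_0(z)$ and $\sum\beta(k)z^k$. Conti assumes that $\rho_0<1$, that $R$ is the radius of $B_0$, and that one of the following holds:

(a) $R>1$ and $1\le\delta<\min(\sqrt R,z_0)$.

(b) $R=\delta=1$ and $\sum k^6\{\beta(k)+b_0(k)\}<\infty$.

In case (b), our hypotheses are immediate. In case (a), (4.2) follows from $\delta^2<R$. If (4.1) failed, the function $\lambda_0Q_{b_0}$, which equals $\rho_0<1$ at 1, would be strictly increasing and would take the value 1 in $(1,\delta]$. By (A.1) below, this would give $z_0\le\delta$, a contradiction.

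REMARK 3. To compare (4.3) with the original kernel, use $q_S(z)=(1-z^S)/(1-z)$ and put $\sigma_{B_0}^2=\operatorname{Var}S$,

$$K_0(u,v)=\operatorname{Cov}(q_S(u),q_S(v))=\frac{B_0(uv)-B_0(u)B_0(v)}{(1-u)(1-v)},$$

$$D_0(u,v)=-W_0(u)W_0(v)^2\operatorname{Cov}(S,q_S(v))=W_0(u)W_0(v)^2\,\frac{vB_0'(v)-\mu_0B_0(v)}{1-v}.$$

The fractions are extended by continuity at 1. Bilinearity of the covariance gives

$$\begin{aligned}(1-\rho_0)^2L_0(u,v)={}&\sigma_{\lambda_0}^2C_0(u)C_0(v)+\lambda_0^2\sigma_{B_0}^2W_0(u)W_0(v)\\&+\lambda_0^2W_0(u)^2W_0(v)^2K_0(u,v)+\lambda_0^2\{D_0(u,v)+D_0(v,u)\}.\end{aligned}$$

This is formula (5.3) of Conti (1999), with two necessary corrections. The printed third term lacks the square on $W_0(u)$, which destroys symmetry. The printed $D_0$ lacks the factor $\mu_0$, which makes it unbounded near $v=1$ whenever $\mu_0>1$.

REMARK 4. The proof of Lemma 4 in Conti (1999) treats division by $1-z$ as continuous in the sup-norm. It is not: $(1-z^j)/j$ tends to zero uniformly on $[0,1]$, whereas $q_j(1)/j=1$. Working with the polynomials $q_k$ from the outset removes this step.

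**5. Some by-products of the proof.** The identity that proves Theorem 1 also controls the Bayes estimate of $W$. We thus recover Theorem 4 of Conti (1999).

COROLLARY 1. *Under the hypotheses of Theorem* 1, *for almost every data sequence the posterior mean $EW(z)$ satisfies*

$$\sqrt n\sup_{0\le z\le1}|EW(z)-\overline W_n(z)|\to0.$$

Inequality (3.1) makes no use of the independence of the coordinates. Using it weakens the moment condition.

THEOREM 2. *Theorem* 1 *remains true if* (4.2) *is replaced by*

$$\sum q_k(\delta)^2\{\beta(k)+b_0(k)\}<\infty. \tag{5.1}$$

*In particular, it holds on $[0,1]$ when $\rho_0<1$ and both $\beta$ and $b_0$ have finite second moments.*

REMARK 5. Under (4.1), the condition on $b_0$ in (5.1) is necessary for the kernel (4.3) to be finite. Indeed, $\operatorname{Var}h_S(0)<\infty$ forces $\operatorname{Var}S<\infty$, and then $\operatorname{Var}h_S(\delta)<\infty$ forces $\operatorname{Var}q_S(\delta)<\infty$.

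## APPENDIX

PROOF OF LEMMA 1. Since $(1-z)q_k(z)=1-z^k$, we have, wherever the series converge,

$$1-\lambda-z+\lambda B(z)=(1-z)\{1-\lambda Q_b(z)\}. \tag{A.1}$$

Moreover, $\lambda Q_b(1)=\rho$, and $F$ is a positive multiple of $1-\lambda Q_b$. As $Q_b$ is a power series with nonnegative coefficients, (i) follows.

For (ii), use the realization (2.2). For each $z>1$,

$$E\exp\Bigl\{-t\sum ng_n(k)z^k\Bigr\}=\exp\Bigl\{-\sum nm_n(k)\log(1+tz^k)\Bigr\}\to1\qquad\text{as }t\downarrow0.$$

This follows by dominated convergence, because $\log(1+tz^k)\le k\log(2z)$ for $t\le1$ and $\sum km_n(k)<\infty$. Hence $B$, and with it $Q_b$, is a.s. finite on all of $[0,\infty)$. [This is a special case of the criterion of Feigin and Tweedie (1989).]

Since $b(2)>0$, the function $\lambda Q_b$ increases continuously and strictly from $\lambda<1$ to infinity. It therefore equals 1 at exactly one point $z'$, and (A.1) gives $z^*=\max(1,z')$. Thus $z^*>\delta$ if and only if $z'>\delta$, that is, if and only if $F(\delta)>0$. □

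PROOF OF LEMMA 2. By the SLLN and (4.2), almost every data sequence satisfies

$$m_n(k)\to m(k)\quad(k\ge-1),\qquad \sum w(k)m_n(k)\to\sum w(k)b_0(k)<\infty. \tag{A.2}$$

Fix such a sequence. Then $\bar\lambda_n\to\lambda_0$. Since $\|q_k\|\le w(k)$, (F2) with $p=1$ gives

$$\|Q_{m_n}-Q_{b_0}\|\le\sum w(k)|m_n(k)-b_0(k)|\to0.$$

The characteristic function of $\xi_n(k)$ is

$$\exp\bigl[-nm_n(k)\{it/\sqrt n+\log(1-it/\sqrt n)\}\bigr]\to e^{-m(k)t^2/2}.$$

The limiting law has the continuous quantile function $\sqrt{m(k)}\,\Phi^{-1}$, also when $m(k)=0$. By (2.1), $\xi_n(k)$ is its own quantile function evaluated at $\Phi(Z_k)$. Hence (F1) gives $\xi_n(k)\to\xi(k)$ pointwise. In particular, $g_n(k)\to m(k)$ and

$$\eta_n=\frac{(1-\bar\lambda_n)\xi_n(0)-\bar\lambda_n\xi_n(-1)}{g_n(0)+g_n(-1)}\to\eta.$$

Finally, $E\xi_n(k)^2=m_n(k)$, so the last part of (A.2) reads

$$E\sum w(k)\xi_n(k)^2\to E\sum w(k)\xi(k)^2<\infty.$$

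All these expectations are finite, so the series $Q_{\xi_n}$ and $Q_\xi$ converge uniformly a.s., by (3.1). Apply (F2) with $p=2$ to the product of the law of the $Z_k$'s and the measure with masses $w(k)$. Together with (3.1), it yields

$$E\|Q_{\xi_n}-Q_\xi\|^2\le2E\sum w(k)\{\xi_n(k)-\xi(k)\}^2\to0.\qquad\square$$

PROOF OF THEOREM 1. Fix a data sequence for which Lemma 2 holds, realize the posterior by (2.2), and put

$$F_n=F_{\lambda_n,g_n},\qquad \overline F_n=F_{\bar\lambda_n,m_n},\qquad F_0=F_{\lambda_0,b_0}.$$

*Step* 1 (Convergence). By (4.1), $F_0\ge F_0(\delta)>0$ on $[0,\delta]$. By Lemma 2, $\overline F_n\to F_0$ uniformly. Lemma 1(i) then shows that $\overline W_n=\overline F_n(1)/\overline F_n$ for large $n$, and that $\overline W_n\to W_0$ uniformly. For such $n$, Lemma 1 also shows that $X_n$ is a.s. continuous.

Since $g_n=m_n+\xi_n/\sqrt n$ and $\lambda_n=\bar\lambda_n+\eta_n/\sqrt n$, Lemma 2 gives

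$$\Delta_n:=\sqrt n\,(F_n-\overline F_n)=F_{\lambda_n,\xi_n}-\eta_nQ_{m_n}\ \longrightarrow\ \Delta:=F_{\lambda_0,\xi}-\eta Q_{b_0} \tag{A.3}$$

in probability in $C[0,\delta]$. Consequently $\|F_n-F_0\|\to0$ in probability, and the probability of the event $\{F_n(\delta)>0\}$ tends to one. On this event, Lemma 1 and the equality $\overline F_n(1)-\overline W_n\overline F_n=0$ give

$$X_n=\sqrt n\,\frac{F_n(1)-\overline W_nF_n}{F_n}=\frac{\Delta_n(1)-\overline W_n\Delta_n}{F_n}. \tag{A.4}$$

Therefore $X_n\to X:=\{\Delta(1)-W_0\Delta\}/F_0$ in probability in $C[0,\delta]$, and hence in law. When $\delta=1$, the indicator is redundant by Lemma 1(ii), because $W=0$ on $\{\rho\ge1\}$.

*Step* 2 (The kernel). The relation $W_0(1-\lambda_0Q_{b_0})=1-\rho_0$ gives both $1/F_0=W_0/(1-\rho_0)$ and $\lambda_0C_0=W_0(W_0-1)$. Substituting the expression for $\Delta$, we obtain

$$\begin{aligned}(1-\rho_0)X&=\eta C_0+\sum\xi(k)\{W_0(1-W_0)+\lambda_0h_k\}\\&=\eta C_0+\lambda_0\sum\sqrt{b_0(k)}\,Z_k\,(h_k-C_0).\end{aligned}$$

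At each point of $[0,\delta]$, this is a series of independent centered normal variables with summable variances. Thus $X$ is centered Gaussian, and its covariance is (4.3). □

PROOF OF COROLLARY 1. Conditions (4.1) and (4.2) persist when $\delta$ is lowered to 1, so take $\delta=1$. Put $c=(1-\rho_0)/3$, and let $n$ be so large that $\overline F_n(1)\ge2c$. Both $W$ and $\overline W_n$ then take values in $[0,1]$.

If $F_n(1)\ge c$, then (A.4) gives $\|X_n\|\le2\|\Delta_n\|/c$. Otherwise $\|\Delta_n\|\ge c\sqrt n\ge c\|X_n\|$, so the same bound holds. By (A.3),

$$\|\Delta_n\|\le2\|Q_{\xi_n}\|+|\eta_n|\,\|Q_{m_n}\|.$$

The formula for the variance of a beta law gives $E\eta_n^2\le1/4$. Hence $E\|X_n\|^2$ is bounded, by Lemma 2. Uniform integrability now yields $E\|X_n-X\|\to0$. Since $X$ is centered, $\sup_{0\le z\le1}|EX_n(z)|\to0$. □

PROOF OF THEOREM 2. Redefine $w(k)=q_k(\delta)^2$. We claim that, for independent centered random variables $x(k)$,

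$$E\|Q_x\|^2\le4\sum w(k)Ex(k)^2 \tag{A.5}$$

whenever the right side is finite.

Suppose first that $x(k)=0$ for $k>N$. For $z\in[0,\delta]$, the ratio $r_k=q_k(z)/q_k(\delta)$ is the average of the nonincreasing numbers $(z/\delta)^j$, $0\le j<k$, with weights $\delta^j$. Hence $1=r_1\ge r_2\ge\cdots\ge0$. With $M_k=\sum_{j=1}^kx(j)q_j(\delta)$, summation by parts gives

$$Q_x(z)=\sum_{k=1}^{N-1}(r_k-r_{k+1})M_k+r_NM_N.$$

This is a convex combination, so $\|Q_x\|\le\max_{k\le N}|M_k|$. Doob's inequality $E\max_{k\le N}M_k^2\le4EM_N^2$ proves (A.5) in this case. Applied to blocks of terms, the finite case shows that in general the series $Q_x$ converges in mean square in $C[0,\delta]$, and that its sum satisfies (A.5).

Define $Q_\xi$ in this way. The series $Q_{\xi_n}$ keeps its previous meaning, since

$$E\sum|\xi_n(k)|q_k(\delta)\le2\sqrt n\sum m_n(k)q_k(\delta)<\infty.$$

The differences $\xi_n(k)-\xi(k)$ are centered, and they are independent because the $k$th depends only on $Z_k$. Furthermore, $\|q_k\|\le w(k)$ still holds, and (A.2) follows from (5.1). The proof of Lemma 2 therefore applies with (A.5) in place of (3.1). The proof of Theorem 1 is unchanged. □
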